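\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\pkonv}{\stackrel{p}{\rightarrow}}
\newcommand{\dkonv}{\stackrel{d}{\rightarrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\vg}{{\bf g}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Significance Testing with Arbitrarily Supervised Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In the model $Y=m(X,Z)+\xi$, consider the hypothesis that the $s$-dimensional group $Z$ does not enter $m$. The ANOVA-type test of Zambom and Akritas orders the residuals along a projection of $Z$ that is learned from the responses. We prove that the null limit is standard normal for \emph{every} way of learning the projection from the full sample, once the learned direction receives a Gaussian perturbation of vanishing length $h$. No sample splitting, penalty or selection correction is used, and a consistent learner attains the local power of the true direction. The dimension may grow with $n$. For standard normal $Z$ with $s\ge3$ and random sign errors, we show that the conclusion holds if and only if $q=s\log(e/h)$ satisfies $q=o(\sqrt n)$ and $q\sqrt{\log q}=o(nh)$. We also find the null limit for the unperturbed supervised principal component. It is not normal when a single covariate can be selected.

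\medskip
\noindent\textbf{Keywords:} Nonparametric regression; Lack-of-fit tests; Supervised dimension reduction; Inference after selection; Concentration inequalities.

\section{Introduction}

Deciding whether a group of covariates contributes to a regression function is a basic step in model building. Fully nonparametric tests, such as those of Fan and Li (1996) and Lavergne and Vuong (2000), smooth over all covariates and lose power quickly as the group grows. It is therefore attractive to replace the group by one linear combination of its members. A good combination has to be learned from the responses, and the same responses are then needed for the test.

Zambom and Akritas (2012), henceforth ZA, sort local polynomial residuals along a version of the supervised principal component of Bair, Hastie, Paul and Tibshirani (2006), and compute an ANOVA statistic on windows of neighboring residuals. Their main result, Theorem 2.1 of the arXiv version, asserts a normal null limit for this rule, with fixed group size. Its bandwidth conditions require the null regression function to have more than $r/2$ derivatives, where $r$ is its number of arguments. The proof gives a normal approximation that is uniform over nonrandom directions. Such an approximation does not transfer to a direction that depends on the responses, and we shall see that the conclusion can fail.

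Other work deals with learned directions in one of three ways. The first is to split the sample, as in the projected covariance measure of Lundborg, Kim, Shah and Samworth (2024) and the projection tests of Tan, Tang and Zhu (2026). The learner can then be very general, but it sees only part of the data. The second is to penalize departures from a preassigned direction, so that this direction is selected under the null; see Lavergne and Patilea (2008). In the growing-dimension theory of Patilea, S\'anchez-Sellero and Saumard (2012), the penalty must dominate $s^{3/2}\log n$, and the squared size of the alternatives shown to be detectable grows in proportion to it. The third is to analyze a particular learner, such as the dimension reduction estimator of Zhu and Zhu (2015), or the fixed number of gradient steps in the preprint arXiv:2612.40192. In selective inference, Tian and Taylor (2018) and Zrnic and Jordan (2023) randomize the selection and then correct the inference for it.

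This paper shows that the statistic of ZA needs none of these devices. Take any direction computed from the whole sample, even the maximizer of the statistic, and add a small Gaussian vector to it. The statistic is then asymptotically standard normal. In fixed dimension the perturbation can be of order $1/n$ up to logarithms, which is far below the parametric estimation error. With bounded errors the group size can be any $s=o(\sqrt n)$, and it can be much larger if the direction is sparse. In a Gaussian design we determine exactly which pairs $(s,h)$ are admissible. To our knowledge, no earlier result gives the uncorrected normal limit of a projection test for unrestricted full-sample learners. We also lower the smoothness requirement from $r/2$ to $r/4$. That threshold was reached by Lavergne, Maistre and Patilea (2015), for a statistic with no learned direction and under smoothness of the design density.

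The reason behind the result is a form of noise sensitivity, in the sense of Benjamini, Kalai and Schramm (1999). A very small rotation changes most neighbor relations, so the statistic takes many nearly independent values near every direction. A learner can find one unusual value, but not a whole neighborhood of them. The proof applies twice a moment inequality of Boucheron, Bousquet, Lugosi and Massart (2005), much as those authors do for chaos variables. It passes to all directions by a change of measure of PAC-Bayesian type (see Audibert and Catoni, 2011). The converse uses the second moment method of Ingster (1993).

Section \ref{sec:main} defines the test and gives the null theory. Section \ref{sec:power} treats local alternatives and group selection. All proofs are in the Appendix.

\section{Nonparametric Model Checking}\label{sec:main}

\subsection{The Hypothesis and the Perturbed Statistic}

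Let $(Y_i,X_i,Z_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X,Z)\in\mathbb R\times\mathbb R^r\times\mathbb R^s$, where
\[
Y=m(X,Z)+\xi,\qquad E(\xi|X,Z)=0,\qquad E(\xi^2|X,Z)=\sigma^2(X,Z).
\]
The dimension $r$ is fixed, while $s$ and the distribution may depend on $n$. We test
\[
H_0:\ m(x,z)=m_1(x).
\]
The residuals are $\hat\xi_i=Y_i-\hat m_1(X_i)$, where $\hat m_1(X_i)=\sum_jS_{ij}Y_j$ is a local polynomial fit.

Fix a window size $p\ge2$. For a nonzero $c\in\mathbb R^s$, sort the observations by $c^TZ_i$, breaking ties by index. Let $W_1,\ldots,W_{n'}$, $n'=n-p+1$, be the sets of $p$ consecutive observations. As in ZA, $MST$ and $MSE$ are the mean squares of the one-way layout whose $l$th cell holds the residuals with index in $W_l$. Define the symmetric matrix $A_c$ by
\[
A_{c,ii}=0,\qquad A_{c,ij}=\frac{\#\{l:\ i,j\in W_l\}}{p-1}\quad(i\ne j),
\]
and write $i\sim_cj$ if $A_{c,ij}>0$. The entries lie in $[0,1]$, and each row has fewer than $2p$ nonzero entries. The row sums lie in $[1,p]$, and all but at most $2p$ of them equal $p$. With $\Sigma_l=\sum_{i\in W_l}\hat\xi_i$, expanding the squares gives
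\begin{equation}\label{eq:anova}
MST-MSE=\frac{\hat\xi^TA_c\hat\xi}{n'}+\frac{\sum_l\Sigma_l^2-(\sum_l\Sigma_l)^2}{p\,n'(n'-1)}.
\end{equation}
We standardize in a way that needs no continuity of $\sigma^2$:
\[
T_n(c)=\frac{\sqrt n\,(MST-MSE)}{\sqrt{\hat w(c)}},\qquad
\hat w(c)=\frac2n\sum_{i,j}A_{c,ij}^2\,\hat\xi_i^2\hat\xi_j^2 .
\]
Here $2n^{-1}\sum_{i,j}A_{c,ij}^2\to w_p:=2p(2p-1)/\{3(p-1)\}$, which is the constant in the theorem of ZA.

Let $2\le k\le s$, and let $\cC_k$ be the set of pairs $(J,c)$ in which $J\subset\{1,\ldots,s\}$ has $k$ elements and $c$ is a unit vector vanishing outside $J$. A \emph{supervision rule} is any measurable map from the full sample to a pair $(\hat J,\hat c)\in\cC_k$. The choice $k=s$ puts no restriction on the direction. Let $V\sim N(0,I_s/k)$ be independent of the data, and let $V_J$ be $V$ with the coordinates outside $J$ set to zero. The proposed statistic is
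\[
T_n(\hat c+hV_{\hat J}),
\]
where $h=h_n>0$, and large values lead to rejection. We write $P_V$ for probability over $V$ with the data held fixed.

\subsection{Asymptotic null distribution}

In the following assumptions $K$ and $\beta>0$ do not depend on $n$.
\begin{itemize}
\item[(A1)] $E(\xi^4|X,Z)\le K$ and $P\{\sigma^2(X,Z)\ge1/K\}\ge3/4$. The numbers $M=M_n\ge1$ satisfy $n\,\mathrm{ess\,sup}\,P(|\xi|>M\,|X,Z)\to0$.
\item[(A2)] $X$ is supported on a fixed convex body, on which its density lies in $[1/K,K]$. The $\beta$-H\"older norm of $m_1$ is at most $K$. The fit has degree $\lceil\beta\rceil-1$ and bandwidth $\lambda$. Its kernel is bounded, nonnegative, compactly supported, and bounded away from zero near the origin. With $\ell=n\lambda^r$,
\[
n\lambda^{4\beta}\to0,\qquad \ell/\log n\to\infty .
\]
Moreover, either $\ell/\sqrt n\to\infty$, or $X$ has a conditional density given $Z$ that is bounded by $K$.
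\item[(A3)] Every subvector of $k$ coordinates of $Z$ has a density bounded by $K^k$.
\end{itemize}
In place of (A2) we also allow $m_1$ to be known, with $\hat m_1=m_1$ and $\ell=\infty$. Define
\[
q=k\log\frac{es}{kh},\qquad
\kappa=\inf_{R\ge1}\Big\{\frac{R}{(nh)^{\vartheta}}+\sup_{(J,c)\in\cC_k}P(|c^TZ|>R)\Big\},
\]
where $\vartheta=1-1/k$ in general, and $\vartheta=1$ if $Z\sim N(0,I_s)$ and $k\ge3$.

\begin{thm}\label{thm:main}
Assume (A1)--(A3), $h\to0$ and
\begin{equation}\label{eq:cond}
q\Big(\frac{M^2}{\sqrt n}+\frac1\ell+\kappa\Big)\to0 .
\end{equation}
Then, under $H_0$,
\begin{equation}\label{eq:unif}
\sup_{(J,c)\in\cC_k}\ \sup_{t}\ \big|P_V\{T_n(c+hV_J)\le t\}-\Phi(t)\big|\pkonv0 .
\end{equation}
In particular, $T_n(\hat c+hV_{\hat J})\dkonv N(0,1)$ for every sequence of supervision rules.
\end{thm}

The supremum in \eqref{eq:unif} is taken after the data are observed, which is why the rule is arbitrary. Condition \eqref{eq:cond} holds in each of the following cases.
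\begin{enumerate}
\item \emph{Fixed dimension.} Let $k=s$ be fixed and $Z$ bounded. As in ZA, let $\xi=\sigma(X,Z)\epsilon$ with $\sigma$ bounded and $\epsilon$ independent of the covariates. If $E\epsilon^4<\infty$, we can take $M=o(n^{1/4})$, and every $h$ tending to zero slowly enough is admissible. If $E\epsilon^4\log^2(e+|\epsilon|)<\infty$, we can take $M^2=o(\sqrt n/\log n)$, and it suffices that $nh/(\log n)^{s/(s-1)}\to\infty$.
\item \emph{Growing dimension.} Let $k=s$ and $\ell\ge\sqrt n$, with bounded errors and uniformly sub-Gaussian $c^TZ$. Every $s=o(\sqrt n)$ is admissible if $h\to0$ slowly enough. For $\log n\le s=o(\sqrt n/\log n)$ one can take $h=s(\log n)^2/n$.
\item \emph{Sparse directions.} Let $k$ be fixed and $\ell\ge\sqrt n$, with bounded errors and bounded coordinates of $Z$. Then $\log s=o(\sqrt n)$ suffices if $h\to0$ slowly enough.
\end{enumerate}
The bandwidths of ZA satisfy the first alternative in (A2). Under the second, an admissible bandwidth exists whenever $\beta>r/4$. Unlike ZA, we assume upper bounds on the densities, convex support for $X$, and a nondegenerate variance. We do not need their lower bound on the density of $Z$ or their Lipschitz condition on the variance.

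\subsection{The exact range of validity}

The next result shows that the conditions on $s$ and $h$ cannot be improved, even when $m_1$ is known.

\begin{thm}\label{thm:sharp}
Let $k=s\ge3$, $h\to0$ and $q=s\log(e/h)$. Let $X$, $Y$, $Z$ be independent, with $Z\sim N(0,I_s)$ and $P(Y=\pm1)=1/2$, and let $m_1=0$ be known. The following are equivalent.
\begin{itemize}
\item[(i)] Relation \eqref{eq:unif} holds.
\item[(ii)] $T_n(\hat c+hV)\dkonv N(0,1)$ for every sequence of supervision rules.
\item[(iii)] $q=o(\sqrt n)$ and $q\sqrt{\log q}=o(nh)$.
\end{itemize}
\end{thm}

In this model, therefore, some vanishing perturbation protects against all rules if and only if $s=o(\sqrt n)$. For fixed $s$, a given $h\to0$ does so if and only if
\[
\frac{nh}{\log n\,\sqrt{\log\log n}}\to\infty .
\]
We do not claim that \eqref{eq:cond} is necessary for other designs.

\subsection{The supervised principal component}

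Let $e_1,\ldots,e_s$ be the coordinate vectors, and let $0<\theta<1$. The rule of ZA forms the set $\mathcal J=\{j:1-\Phi(T_n(e_j))<\theta\}$. Its direction $C_\theta$ is a leading eigenvector of the sample covariance matrix of the coordinates in $\mathcal J$. If $\mathcal J$ is empty we use all coordinates. In their simulations ZA enlarge $\mathcal J$, in the order of the $p$-values, so that it always has at least two members.

\begin{thm}\label{thm:spc}
Let $s\ge2$ and the distribution be fixed, and let $Z$ have bounded support and a bounded density. Assume $H_0$, (A1) with $M=o(n^{1/4})$, and (A2). With $\pi_1=s\theta(1-\theta)^{s-1}$,
\[
P\{T_n(C_\theta)\le t\}\to(1-\pi_1)\Phi(t)+\pi_1\frac{\{\Phi(t)-1+\theta\}_+}{\theta}.
\]
For the enlarged sets used in the simulations of ZA, the limit is $\Phi(t)$. Both statements persist if the statistics are changed by $o_p(1)$.
\end{thm}

At nominal level $\alpha\le\theta$, the first version has asymptotic size $\alpha\{1+s(1-\theta)^s\}$. For $s=3$ and $\alpha=\theta=.05$ this is $.179$. The event $|\mathcal J|=1$ alone contributes $.135$, so the convention for empty $\mathcal J$ is not the cause. With constant variance, $\hat w/w_p$ and the difference-based estimator used in the marginal tests of ZA both converge to $\sigma^4$. Hence their theorem does not hold as stated, while the normal limit is correct for the version they simulate.

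\section{Local Power and Group Variable Selection}\label{sec:power}

Consider the alternatives
\begin{equation}\label{eq:local}
m(x,z)=m_1(x)+n^{-1/4}g(x,z),\qquad |g|\le K,\qquad E\{g(X,Z)|X\}=0 .
\end{equation}
Put $\vg=(g(X_i,Z_i))_{i\le n}$, $\sigma_i=\sigma(X_i,Z_i)$ and
\[
w(c)=\frac2n\sum_{i,j}A_{c,ij}^2\sigma_i^2\sigma_j^2,\qquad
\delta_n(c)=\frac{\vg^TA_c\vg}{n\sqrt{w(c)}} .
\]

\begin{thm}\label{thm:power}
Let the assumptions of Theorem \ref{thm:main} hold, with \eqref{eq:local} in place of $H_0$.
\begin{itemize}
\item[(a)] Relation \eqref{eq:unif} holds for $T_n-\delta_n$.
\item[(b)] Suppose further that $g=g_0(c_0^Tz)$ with $g_0$ Lipschitz, that $\sigma$ is constant, and that $g_0$, $\sigma$ and the law of $c_0^TZ$ do not depend on $n$. Let $\max_jn^{-1}\sum_iZ_{ij}^2=O_p(1)$. If $n^{-1}\sum_i\min\{1,|(\hat c-c_0)^TZ_i|\}\pkonv0$, then
\[
T_n(\hat c+hV_{\hat J})\dkonv N\Big(\frac{p\,Eg_0^2(c_0^TZ)}{\sigma^2\sqrt{w_p}},\,1\Big).
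\]
This is also the limit of $T_n(c_0)$.
\end{itemize}
\end{thm}

No rate of consistency is required in (b). Computing the statistic on a held-out half of the sample would divide the limiting mean by $\sqrt2$. These comparisons are for a fixed window size, and are not a claim of minimax optimality.

Suppose now that the covariates form a fixed number $d$ of groups, and that Theorem \ref{thm:main} applies to each irrelevant group, with the other groups in the role of $X$. The $p$-values $P_l$ of the irrelevant groups are then asymptotically uniform, however the directions are learned. Benjamini and Yekutieli (2001), in the proof of their Theorem 1.3, bound the false discovery rate of their procedure by
\[
\sum_{l\ \rm irrelevant}\ \sum_{j=1}^d\frac1j\,P\{(j-1)\alpha'<P_l\le j\alpha'\},\qquad \alpha'=\frac{\alpha}{d\sum_{j\le d}j^{-1}} .
\]
One pass of that procedure therefore has asymptotic false discovery rate at most $\alpha$.

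\appendix
\section{Appendix}

Constants $C$ do not depend on $n,s,k,h,q$ or the direction, and $n$ is taken large. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm. A star, as in $E^*$, means conditioning on all covariates. Put
\[
\mu_i=E^*\xi_iI(|\xi_i|\le M),\qquad \eps_i=\xi_iI(|\xi_i|\le M)-\mu_i,\qquad D=\mathrm{diag}(1+|\eps_i|).
\]
Given the covariates, the $\eps_i$ are independent, with
\begin{equation}\label{eq:eps}
E^*\eps_i=0,\qquad |\eps_i|\le2M,\qquad E^*\eps_i^4\le C .
\end{equation}
Let $w_0(c)$ be $w(c)$ with $E^*\eps_i^2$ in place of $\sigma_i^2$, and set
\[
B_c=A_c/\sqrt{w_0(c)},\qquad T^0(c)=n^{-1/2}\eps^TB_c\eps .
\]
Lemma \ref{lem:reduce} supplies an event $\cE$ on which $w_0$ is bounded above and below, and reduces $T_n-\delta_n$ to $T^0$. On $\cE$, $T^0(c)$ has conditional mean $0$ and variance $1$.

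We use the following inequality (Boucheron et al., 2005, Theorem 2). Let $F$ be a function of independent variables. Let $F_i$ result from replacing the $i$th variable by an independent copy, and let $E'$ integrate over the copies. Then, for real $q\ge2$,
\begin{equation}\label{eq:bblm}
\|(F-EF)_+\|_q\le\sqrt{3q}\,\Big\|\Big\{\sum_iE'(F-F_i)_+^2\Big\}^{1/2}\Big\|_q .
\end{equation}

\begin{proof}[\textbf{Proof of Theorems \ref{thm:main} and \ref{thm:power}(a)}]
Theorem \ref{thm:main} is the case $g=0$. For $b\in\mathbb R^J$, let $\nu_{J,b}$ be the law of $b+hV_J/\sqrt2$. Fix $t$, let $f(x)$ be $\cos tx$ or $\sin tx$, and put
\[
F=F(J,b)=\int f(T^0(v))\,\nu_{J,b}(dv).
\]
Constants may depend on $t$.

\emph{Step 1: one center.} We show that
\begin{equation}\label{eq:one}
\sup_{J,\,|b|\le2}\Big\|I_\cE\Big\{F(J,b)-\int f\,d\Phi\Big\}\Big\|_q\to0 .
\end{equation}
Write $\nu=\nu_{J,b}$, and condition on covariates in $\cE$. Lemma \ref{lem:local}(b), applied for each $v$, gives $|E^*F-\int f\,d\Phi|\le Cn^{-1/2}$.

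Since $B_v$ has zero diagonal, replacing $\eps_i$ by $\eps_i'$ changes $T^0(v)$ by $2n^{-1/2}(\eps_i'-\eps_i)(B_v\eps)_i$. Also $|(B_v\eps)_i|\le CM$. For a function $\psi$, let $B[\psi]=\int\psi(v)B_v\,\nu(dv)$. Taylor's formula gives
\[
|F-F_i|\le 2n^{-1/2}|\eps_i'-\eps_i|\,\big|(B[f'\circ T^0]\eps)_i\big|+Cn^{-1}M^2(\eps_i'-\eps_i)^2 .
\]
The function $f'\circ T^0$ is bounded and is the same for all $i$. So, with $L=\max_{|\psi|\le1}|DB[\psi]\eps|$,
\begin{equation}\label{eq:proxy}
\sum_iE'(F-F_i)^2\le\frac Cn L^2+\frac{CM^4}{n^2}\sum_i(1+\eps_i^4).
\end{equation}
By Lemma \ref{lem:local}(a), the last sum has conditional $L^q$ norm at most $C(n+qM^4)\le Cn$. Next,
\[
L^2\le\iint\Big|\sum_{i,j,l}B_{v,ij}B_{v',il}D_{ii}^2\,\eps_j\eps_l\Big|\,\nu(dv)\,\nu(dv').
\]
The terms with $j=l$ are nonnegative, and their expectations add up to at most $C\sum_{i,j}A_{v,ij}A_{v',ij}$. In the other nonzero terms $i,j,l$ are distinct. These terms are centered and have bounded second moments, and each index occurs in at most $C$ of them. Their sum thus has variance at most $Cn$. With $\bar A=\int A_v\,\nu(dv)$ we obtain
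\[
E^*L^2\le C(\|\bar A\|_F^2+\sqrt n).
\]
Lemma \ref{lem:chaos}(a) now gives $\|L\|_q^*\le C(\|\bar A\|_F+n^{1/4}+\sqrt q\,M^2)$. Apply \eqref{eq:bblm} to $F$ and $-F$, using \eqref{eq:proxy}:
\[
\|F-E^*F\|_q^*\le C\Big(\sqrt{q/n}\,\|\bar A\|_F+\frac{\sqrt q}{n^{1/4}}+\frac{qM^2}{\sqrt n}\Big).
\]
Take the $L^q$ norm over the covariates. By Lemma \ref{lem:overlap}, the first term contributes at most $C(\sqrt{q\kappa}+q/\sqrt n)$. All terms tend to zero by \eqref{eq:cond}, which proves \eqref{eq:one}.

\emph{Step 2: all centers.} Let $\Pi$ choose $J$ uniformly, and then $b$ uniformly in the ball of radius $2$ in $\mathbb R^J$. This ball has volume at most $2^k(2\pi e/k)^{k/2}$, and the density of $\nu_{J,c}$ is at most $\{k/(\pi h^2)\}^{k/2}$. Regard $\nu_{J,c}$ as a law on pairs $(J,b)$. On $\{|b|\le2\}$ its density with respect to $\Pi$ is then at most
\[
\binom sk(8e/h^2)^{k/2}\le e^{3q}.
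\]
For $|c|=1$ we have $\nu_{J,c}(|b|>2)\le h^2/2$. Thus any random function $\Psi$ with values in $[0,2]$ satisfies, by Jensen's inequality,
\begin{align}
E\sup_{(J,c)\in\cC_k}\int\Psi(J,b)\,\nu_{J,c}(db)&\le h^2+e^3E\Big(\int\Psi^q\,d\Pi\Big)^{1/q}\nonumber\\
&\le h^2+e^3\sup_{J,\,|b|\le2}\|\Psi(J,b)\|_q .\label{eq:change}
\end{align}
The law of $c+hV_J$ is $\int\nu_{J,b}\,\nu_{J,c}(db)$. Take $\Psi=I_\cE|F-\int f\,d\Phi|$ in \eqref{eq:change}, and use \eqref{eq:one} and dominated convergence in $t$. This yields
\[
E\sup_{(J,c)\in\cC_k}\int\big|E_Ve^{itT^0(c+hV_J)}-e^{-t^2/2}\big|\,e^{-|t|}\,dt\to0 .
\]
By the theorems of L\'evy and P\'olya, any sequence of laws for which this integral tends to zero converges to $\Phi$ in Kolmogorov distance. Hence \eqref{eq:unif} holds for $T^0$.

\emph{Step 3: the remainder.} Let $\cR$ be as in Lemma \ref{lem:reduce}, and apply \eqref{eq:change} to $\Psi(J,b)=I_\cE\int\min\{1,\cR(v)\}\,\nu_{J,b}(dv)$. That lemma and Minkowski's inequality give
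\[
\sup_{(J,c)\in\cC_k}E_V\min\{1,\cR(c+hV_J)\}\pkonv0 .
\]
On $\cE$ the functions $w_0$, $1/w_0$ and $\delta_n$ are bounded. So \eqref{eq:reduce} and Slutsky's argument transfer \eqref{eq:unif} from $T^0$ to $T_n-\delta_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sharp}}]
Theorem \ref{thm:main}, with $M=1$ and $R=2\sqrt{\log q}$, shows that (iii) implies (i). Clearly (i) implies (ii).

Suppose (iii) fails, and let $P_0$ be the null law of the data. We construct a joint law $Q$ of the data and a unit vector $c$ with two properties along a subsequence. First, its data marginal is within $o(1)$ of $P_0$ in total variation. Second,
\begin{equation}\label{eq:goal}
\liminf Q\{T_n(c+hV)>0\}>1/2 .
\end{equation}
Let $\hat c$ be a measurable maximizer of the continuous function $c\mapsto P_V\{T_n(c+hV)>0\}$ on the sphere. The two properties give $\liminf P_0\{T_n(\hat c+hV)>0\}>1/2$ along the subsequence, so (ii) fails.

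\emph{Step 1: parameters.} Put $\bar h=\max(h,1/n)$ and $\bar q=s\log(e/\bar h)$. Along a subsequence, for some $\epsilon_0\in(0,1)$,
\[
\bar q\ge\epsilon_0\min\{\sqrt n,\ n\bar h/\sqrt{\log\bar q}\}.
\]
(When $h<1/n$ this is trivial.) Let $\eta,t\in(0,1)$ be constants, to be chosen in this order, and set
\[
\omega=\lfloor\eta/\bar h\rfloor,\qquad R=1+\Big\lfloor\tfrac1{100}\sqrt{\log\min(n\bar h,1/\bar h)}\Big\rfloor,\qquad N=R\omega .
\]
Then $\omega\to\infty$ and $R\le\omega$. We claim that
\begin{equation}\label{eq:budget}
\min(\sqrt n,\,n/N)\le C'(s-1)\log\omega,
\end{equation}
where constants $C'$ depend only on $\eta$ and $\epsilon_0$. Since $(s-1)\log\omega\ge\bar q/2$, this is clear if $\bar q\ge\epsilon_0\sqrt n$. Otherwise $n\bar h\le\bar q\sqrt{\log\bar q}/\epsilon_0\le\sqrt{n\log n}$. In that case $1/\bar h\ge(n\bar h)^{1/2}$, so $R\ge C^{-1}\sqrt{\log(en\bar h)}$. As $x/\sqrt{\log(ex)}$ increases on $[1,\infty)$, we get $n/N\le C'n\bar h/\sqrt{\log(en\bar h)}\le C'\bar q$, as claimed.

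\emph{Step 2: a hidden signal.} Let $\zeta$ range over the $N$ complex numbers $4(j+\mathrm il)$ with integers $0\le j<R$ and $\omega<l\le2\omega$. Define
\[
\chi_\zeta(u)=e^{\zeta u-\zeta^2/2-|\zeta|^2/2},\qquad
\phi_\zeta(u)=\sqrt2\,\mathrm{Re}\big\{\chi_\zeta(u)-e^{-|\zeta|^2/2}(1+\zeta u)\big\}.
\]
Let $c,c'$ be unit vectors with $c^Tc'=\rho$, and put $G(z)=e^z-1-z$. Gaussian integration gives $E\phi_\zeta(c^TZ)=0$ and
\[
\Gamma_{\zeta\zeta'}(\rho):=E\phi_\zeta(c^TZ)\phi_{\zeta'}(c'^TZ)
=e^{-(|\zeta|^2+|\zeta'|^2)/2}\,\mathrm{Re}\{G(\rho\zeta\zeta')+G(\rho\zeta\bar\zeta')\}.
\]
Up to errors $O(e^{-\omega^2})$, the matrix $\Gamma(1)$ has unit diagonal and off-diagonal entries bounded in absolute value by $e^{-|\zeta-\zeta'|^2/2}$. Its eigenvalues therefore lie in $[.99,1.01]$. By the Cauchy--Schwarz inequality, $\|\Gamma(\rho)\|\le2$ for all $\rho$. If $1-\rho^2\ge1/\omega$, the bound $|G(z)|\le|z|^2e^{|z|}$ gives $|\Gamma_{\zeta\zeta'}(\rho)|\le C\rho^2\omega^4e^{-8\omega}$. Since $N\le\omega^2$,
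\begin{equation}\label{eq:far}
\|\Gamma(\rho)\|\le\rho^2/\omega\qquad\text{if }1-\rho^2\ge1/\omega .
\end{equation}

Take $c$ uniform on the sphere and independent random signs $\tau_\zeta$, and put
\[
g(z)=N^{-1/2}\sum_\zeta\tau_\zeta\phi_\zeta(c^Tz),\qquad \tilde g=g\,I(|g|\le n^{1/8}),\qquad a=\sqrt t\,n^{-1/4}.
\]
Under $Q$, given $(c,\tau)$, the observations are independent, the covariates keep their null law, and $Y_i=\pm1$ has conditional mean $a\tilde g(Z_i)$.

With $x=\mathrm{Re}\,\zeta$ we have $|\chi_\zeta(u)|=e^{xu-x^2}$. Hence $E|\chi_\zeta(c^TZ)|^{16}=e^{112x^2}\le n^{1/5}$, and Khintchine's inequality gives $Eg(Z)^{16}\le Cn^{1/5}$. It follows that $\tilde g(Z_i)=g(Z_i)$ for all $i$ with probability tending to one, and that $E|g-\tilde g|\le Cn^{-3/2}$. So the set $\cS$ of sign vectors with $E_Z|g-\tilde g|\le1/n$, which does not depend on $c$, has probability tending to one.

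\emph{Step 3: the signal cannot be detected.} The likelihood ratio of the data is $E_{c,\tau}\prod_i\{1+aY_i\tilde g(Z_i)\}$. Its $L^1(P_0)$ distance from
\[
\mathcal L=E_{c,\tau}\,I_\cS\prod_i\{1+aY_ig(Z_i)\}
\]
is at most $P(\cS^c)+(1+a/n)^n-1\to0$. As $E_0\mathcal L\to1$, it is enough to show that $\limsup E_0\mathcal L^2\le1$. Let $(c',\tau')$ be an independent copy of $(c,\tau)$, and put $y=t\sqrt n/N$. Then
\[
E_0\mathcal L^2\le E\{1+a^2\tau^T\Gamma(\rho)\tau'/N\}^n\le E\exp\{y\,\tau^T\Gamma(\rho)\tau'\}.
\]
Given $\rho$, the last expectation is at most $\exp(Ny\|\Gamma\|)$. It is also at most $\exp(2Ny^2\|\Gamma\|^2)$. For $y\|\Gamma\|>1/2$ this follows from the first bound. For $y\|\Gamma\|\le1/2$ it follows on replacing the signs by standard normal variables, which increases the expectation to $\det(I-y^2\Gamma^T\Gamma)^{-1/2}$. Therefore
\[
E_0\mathcal L^2\le E\exp\{\Lambda\|\Gamma(\rho)\|\},\qquad \Lambda=4t\min(\sqrt n,\,n/N).
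\]
By \eqref{eq:budget} we can choose $t$, given $\eta$, so that $\Lambda\le\frac18(s-1)\log\omega$.

The variable $1-\rho^2$ has the Beta$((s-1)/2,1/2)$ law, so $P(1-\rho^2<1/\omega)\le\omega^{-(s-1)/2}$. This event contributes at most $\omega^{-(s-1)/4}\to0$. By \eqref{eq:far}, its complement contributes at most $E\exp(s\rho^2\omega^{-1}\log\omega)$. This tends to one, because the moments of $s\rho^2$ are bounded by those of $\chi_1^2$. The first property of $Q$ follows.

\emph{Step 4: the signal survives the perturbation.} Put $A=A_{c+hV}$, $u_i=c^TZ_i$, $g_i=g(Z_i)$ and $t'=t/\sqrt{w_p}\le1$. On $\cS$ the mean of $Y$ given $(c,\tau)$ is at most $a/n$ in absolute value. So the last term of \eqref{eq:anova} is $o_p(n^{-1/2})$ under $Q$. Given everything except the responses, $n^{-1/2}\sum_{i,j}A_{ij}Y_iY_j$ has variance $w_p+o(1)$, because $|a\tilde g|\le n^{-1/8}$. Lemma \ref{lem:local}(b) then gives
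\[
Q\{T_n(c+hV)>0\}=E\,\Phi(t'\,\vg^TA\vg/n)+o(1).
\]
The row sums of $A$ are at least one, so
\[
\frac{\vg^TA\vg}n\ge\frac1n\sum_ig_i^2-\Delta,\qquad \Delta=\frac1{2n}\sum_{i,j}A_{ij}(g_i-g_j)^2 .
\]
We have $E_Zg^2\ge.99$ and $Eg^4=o(n)$. Hence $n^{-1}\sum_ig_i^2\ge.9$ with probability tending to one. Moreover $\Phi(t'(.9-\Delta))\ge\frac12+.2t'-.4t'\Delta$. Thus \eqref{eq:goal} holds once $\eta$ is chosen so that $\limsup E\Delta\le.1$.

To make this choice, average $\Delta$ over the signs. The affine parts of the $\phi_\zeta$ contribute $o(1)$. For the rest use $|\zeta|\le12\omega$ and
\[
|\chi_\zeta(u)-\chi_\zeta(u')|\le\max\{|\chi_\zeta(u)|,|\chi_\zeta(u')|\}\min\{2,|\zeta||u-u'|\}.
\]
With $\Omega=\max\{|u_1-u_j|:A_{1j}>0\}/\bar h$, this gives
\[
E\Delta\le o(1)+C\max_\zeta E\big[|\chi_\zeta(u_1)|^2\min(1,\eta^2\Omega^2)\big].
\]
The factor $|\chi_\zeta(u_1)|^2=e^{2xu_1-2x^2}$ is the density that shifts $Z_1$ by $2xc$. It remains to show that $\Omega$ is tight under the shifted laws, uniformly in $x$. Note that these laws do not involve $\eta$ or $t$.

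Let $v=(c+hV)/|c+hV|$ and $c^\perp=c-(c^Tv)v$, so that $|c^\perp|\le h|V|$. Then
\[
|u_1-u_j|\le|v^T(Z_1-Z_j)|+|(c^\perp)^T(Z_1-Z_j)| .
\]
Given $c$, $V$ and all $v^TZ_i$, the matrix $A$ is fixed and $(c^\perp)^T(Z_1-Z_j)\sim N(2x|c^\perp|^2,2|c^\perp|^2)$. Since $xh\to0$, the second term is $O_p(h)$ for the fewer than $2p$ neighbors $j$.

For the first term, $|v^TZ_1|\le2x+|N_0|$ with $N_0$ standard normal, and $e^{4x^2}\le n\bar h$ by the choice of $R$. Fix $b>0$, and consider the two intervals of length $b\bar h$ on either side of $v^TZ_1$. Given $c,V,Z_1$, each contains a binomial number of the other projections, with mean at least
\[
C^{-1}\,nb\bar h\,e^{-4x^2-(|N_0|+1)^2}\ge C^{-1}b\,e^{-(|N_0|+1)^2}.
\]
For large $b$, both therefore contain at least $p$ projections with probability close to one. So the first term is $O_p(\bar h)$, and $\Omega$ is tight.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:spc}}]
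Let $c_{-j}$ be the unit vector $c$ with its $j$th coordinate removed. We first show that
\begin{equation}\label{eq:common}
\sup_{|c|=1,\ |c_{-j}|\ge n^{-2/3}}\ \frac1n\,\#\{(a,b):\ a\sim_{e_j}b,\ a\sim_cb\}\pkonv0 .
\end{equation}
Since $Z$ is bounded, the gaps $|c^T(Z_a-Z_b)|$ with $a\sim_cb$ add up to at most $C$. So at most $Cn^{5/6}$ of them exceed $n^{-5/6}$.

To count the other common pairs, condition on the $j$th coordinates, whose density we call $f_j$. Divide the pairs $a\sim_{e_j}b$ into at most $C$ matchings. Within a matching the differences $Z_a-Z_b$ are independent. Each falls in the slab $\{z:|c^Tz|\le n^{-5/6}\}$ with conditional probability at most $Cn^{-1/6}/f_j(Z_{aj})$, and $E\{1/f_j(Z_{aj})\}\le C$. Slabs form a Vapnik--Chervonenkis class. By symmetrization and Sauer's lemma, the counts are therefore uniformly within $O_p(\sqrt{n\log n})$ of their conditional means. This proves \eqref{eq:common}.

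Let $|J|\ge2$, and let $c^J$ be a leading unit eigenvector of the sample covariance matrix $\hat\Sigma$ of the coordinates in $J$. If $j\notin J$, then $|c^J_{-j}|=1$. If $j\in J$ and $|c^J_{-j}|<n^{-2/3}$, then row $l\in J\setminus\{j\}$ of the eigenvector equation forces $|\hat\Sigma_{lj}|\le Cn^{-2/3}$. This has probability tending to zero. Indeed, $\hat\Sigma_{lj}$ is asymptotically normal at rate $n^{-1/2}$, with positive variance because $Z$ has a density.

The conditional covariance of $T^0(c)$ and $T^0(c')$ is at most $C/n$ times the number of their common neighbor pairs. By \eqref{eq:common}, Lemma \ref{lem:local}(b), and Lemma \ref{lem:reduce} with $q=2$,
\[
\big(T_n(e_1),\ldots,T_n(e_s),T_n(c^J)\big)\dkonv N(0,I_{s+1}).
\]
Now split $P\{T_n(C_\theta)\le t\}$ according to the finitely many values of the set used. A set with at least two members contributes its limiting probability times $\Phi(t)$. The set $\{j\}$ gives $C_\theta=\pm e_j$ and contributes $(1-\theta)^{s-1}\{\Phi(t)-1+\theta\}_+$. Summation gives both limits. Only joint weak convergence was used, so changes of order $o_p(1)$ are harmless.
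\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:power}(b)}]
Let $v=\hat c+hV_{\hat J}$. Since $h\to0$, the assumptions give $n^{-1}\sum_i\min\{1,|(v-c_0)^TZ_i|\}\pkonv0$. In particular, the fraction of $v^TZ_i$ outside $[-R,R]$ is small in probability for large $R$. The gaps between neighbors inside $[-R,R]$ add up to at most $CR$. Hence
\[
n^{-1}\sum_{i\sim_vj}\min\{1,|c_0^T(Z_i-Z_j)|\}\pkonv0 .
\]
As $g_0$ is bounded and Lipschitz, it follows that $\vg^TA_v\vg/n=p|\vg|^2/n+o_p(1)\pkonv p\,Eg_0^2(c_0^TZ)$. Also $w(v)\to\sigma^4w_p$, so part (a) gives the limit. The same computation applies to $v=c_0$. In that case normality follows from Lemma \ref{lem:local}(b) and Lemma \ref{lem:reduce}.
\end{proof}

\begin{lemma}\label{lem:local}
Let $W=\sum_aW_a$. Suppose each term is a function of at most three members of a family of independent variables, and each variable enters at most $C$ terms. Then $\Var\,W\le C\sum_aEW_a^2$, and the following hold.
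\begin{itemize}
\item[(a)] If $|W_a|\le b$ and $q\ge2$, then $\|W-EW\|_q\le C\{(q\sum_aEW_a^2)^{1/2}+qb\}$. If also $W_a\ge0$, then $\|W\|_q\le C(EW+qb)$.
\item[(b)] If $EW_a=0$ for all $a$, then $|Ee^{iW}-e^{-\Var W/2}|\le C\sum_aE|W_a|^3$.
\end{itemize}
\end{lemma}

\begin{proof}
These are standard facts on local dependence. Greedy coloring splits $W$ into a bounded number of sums of independent terms. This gives the variance bound and, by Bernstein's inequality, part (a).

For (b) we follow Stein and Tikhomirov. Let $N_a$ be the sum of the terms that share a variable with $W_a$. Let $N_a'$ be the sum of the terms that share a variable with one of those. Then $W-N_a$ is independent of $W_a$, and $W-N_a'$ is independent of $W_aN_a$. With $\varphi(t)=Ee^{itW}$ and $0\le t\le1$, Taylor's formula gives
\[
EW_ae^{itW}=itE(W_aN_a)\varphi(t)+O\big\{E|W_aN_a|(|N_a|+|N_a'|+E|N_a'|)\big\}.
\]
Summing over $a$, we get $\varphi'(t)=-t\,\Var(W)\varphi(t)+O(\sum_aE|W_a|^3)$. Integration proves (b).
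\end{proof}

\begin{lemma}\label{lem:chaos}
Let the $\eps_i$ be independent and satisfy \eqref{eq:eps}, and let $q\ge2$. All matrices $B$ below are symmetric, with absolute row sums at most $C$.
\begin{itemize}
\item[(a)] If $L=\max_B|DB\eps|$ over a compact set of such matrices with zero diagonal, then $\|L\|_q\le EL+C\sqrt q\,M^2$.
\item[(b)] $\|\eps^TB\eps-E\eps^TB\eps\|_q\le C(\sqrt q\,\|B\|_F+qM^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose $B$ and a unit vector $a$ with $L=a^TDB\eps$. Keeping this pair after $\eps_i$ is replaced shows that
\[
(L-L_i)_+\le CM\{|a_i||(B\eps)_i|+|(BDa)_i|\}.
\]
Since $|(B\eps)_i|\le CM$ and $|BDa|\le CM$, the squares add up to at most $CM^4$. Now apply \eqref{eq:bblm}.

(b) Lemma \ref{lem:local}(a) handles the diagonal part, so let $B$ have zero diagonal. For $F=\pm\eps^TB\eps$ we have $\sum_iE'(F-F_i)^2\le C|DB\eps|^2$. Also $E|DB\eps|^2\le C\|B\|_F^2$. Apply \eqref{eq:bblm} and part (a).
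\end{proof}

\begin{lemma}\label{lem:overlap}
Under (A3), for all $J$ and all $b\in\mathbb R^J$ with $|b|\le2$, the matrix $\bar A=\int A_v\,\nu_{J,b}(dv)$ satisfies
\[
\big\|\,\|\bar A\|_F^2\,\big\|_q\le C(n\kappa+q).
\]
\end{lemma}

\begin{proof}
Keep only the coordinates in $J$. Put $\nu=\nu_{J,b}$, $d_{ij}=|Z_i-Z_j|/\sqrt k$ and $\pi_{ij}=\nu\{v:i\sim_vj\}\ge\bar A_{ij}$. Under $\nu$, the variable $v^T(Z_i-Z_j)/(hd_{ij})$ is normal with variance $1/2$. Its absolute value is therefore below $\pi_{ij}/4$ with probability at most $\pi_{ij}/2$. Consequently
\[
\pi_{ij}^2\le8\int I(i\sim_vj)\min\Big\{1,\frac{|v^T(Z_i-Z_j)|}{hd_{ij}}\Big\}\,\nu(dv).
\]
For a unit vector $c$ put $u_i=c^TZ_i$ and
\[
U(c)=\sum_{i\sim_cj}\min\Big\{1,\frac{|u_i-u_j|}{hd_{ij}}\Big\}.
\]
Then $\|\bar A\|_F^2\le8\int(1+|v|)\,U(v/|v|)\,\nu(dv)$. Since $\int|v|\,d\nu\le3$, it suffices to bound $\|U(c)\|_q$ for fixed $c$.

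Given $u=(u_1,\ldots,u_n)$, the neighbor relation is fixed and the $Z_i$ are independent. By Lemma \ref{lem:local}(a),
\[
\|U\|_q\le C\{\|E(U|u)\|_q+q\}.
\]
Fix $R\ge1$. Pairs with an endpoint outside $[-R,R]$ contribute at most $C\sum_iI(|u_i|>R)$ to $E(U|u)$. This has $L^q$ norm at most $C\{nP(|u_1|>R)+q\}$. For the remaining pairs, the gaps $|u_i-u_j|$ add up to at most $CR$.

If $Z$ is standard normal and $k\ge3$, then given $u$ the variable $d_{ij}^2$ dominates $2\chi^2_{k-1}/k$. So $E(d_{ij}^{-1}|u)\le C$, and the remaining pairs contribute at most $CR/h$. This is the claim with $\vartheta=1$.

In general, let $f_c$ be the density of $u_1$. Given $u_i$, the component of $Z_i$ orthogonal to $c$ has density at most $K^k/f_c(u_i)$. A ball of radius $\delta\sqrt k$ in $\mathbb R^{k-1}$ has volume at most $(6\delta)^{k-1}$. Splitting according to whether $d_{ij}\ge\delta$, we see that the remaining pairs contribute at most
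\[
\frac{CR}{h\delta}+C\sum_iI(|u_i|\le R)\min\Big\{1,\frac{K(6K\delta)^{k-1}}{f_c(u_i)}\Big\}.
\]
The sum has independent terms in $[0,1]$ and mean at most $2nRK(6K\delta)^{k-1}$. Take $6K\delta=(nh)^{-1/k}$. By Lemma \ref{lem:local}(a), the display then has $L^q$ norm at most $C\{nR(nh)^{-1+1/k}+q\}$. Taking the infimum over $R$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:reduce}
Assume (A1), (A2) and \eqref{eq:local}. Let $q\ge2$ be any sequence with $q(M^2/\sqrt n+1/\ell)\to0$. There are events $\cE$, determined by the covariates, such that $P(\cE)\to1$ and $1/C\le w_0(c)\le C$ on $\cE$ for all $c$. Moreover
\begin{equation}\label{eq:reduce}
\big|\sqrt n(MST-MSE)-\sqrt{w_0(c)}\{T^0(c)+\delta_n(c)\}\big|+|\hat w(c)-w_0(c)|\le\cR(c)+o_p(1).
\end{equation}
Here the $o_p(1)$ term does not depend on $c$, and $\|I_\cE\cR(c)\|_q\to0$ uniformly over directions $c$ that are functions of $Z_1,\ldots,Z_n$.
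\end{lemma}

\begin{proof}
\emph{The event $\cE$.} With probability tending to one, for all $i$ and $j$,
\begin{equation}\label{eq:smoother}
|S_{ij}|\le\frac C\ell I(|X_i-X_j|\le C\lambda),\qquad \sum_l(|S_{il}|+|S_{li}|)\le C .
\end{equation}
To see this, note that by convexity the support of $X$ contains a ball of radius $\lambda/C$ on which the kernel centered at $X_i$ is bounded below. So the moment matrix of the local fit, written in the variables $(X_j-X_i)/\lambda$ and divided by $\ell$, has conditional expectation at least $I/C$ given $X_i$. Since $\ell/\log n\to\infty$, Bernstein's inequality and a union bound give a bound of this kind for all $n$ matrices themselves. They also show that each ball of radius $C\lambda$ around a design point holds $O(\ell)$ points. This proves \eqref{eq:smoother}. It follows that $\|S\|_F^2\le Cn/\ell$ and, by reproduction of polynomials, that the bias for $m_1$ is at most $C\lambda^\beta$. If $m_1$ is known, take $S=0$ and zero bias.

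Let $\cE$ be the event that \eqref{eq:smoother} holds and at least $2n/3$ indices have $\sigma_i^2\ge1/K$. By (A1) and H\"older's inequality, $\max_i|\mu_i|=o(n^{-3/4})$ and $\max_i|E^*\eps_i^2-\sigma_i^2|\to0$. In particular $w-w_0\to0$ uniformly. In any ordering, at least $n/3-1$ consecutive pairs consist of two indices with $\sigma_i^2\ge1/K$. This gives the lower bound on $w_0$, and the upper bound is clear.

\emph{Terms that are small for all orderings.} With probability tending to one, no error is truncated. Then $\hat\xi=(I-S)\eps+b$, where $b=n^{-1/4}\vg+b^0$ depends only on the covariates. The vector $b^0$ is the sum of the bias term, $(I-S)\mu$ and $-n^{-1/4}S\vg$. On $\cE$ we have $\max_i|b_i|\le Cn^{-1/4}$. The entries of $\vg$ are independent and centered given $X_1,\ldots,X_n$. So $|S\vg|^2=O_p(n/\ell)$, and $|b^0|^2=o_p(\sqrt n)$.

It follows that $n^{-1}\sum_i\hat\xi_i=o_p(n^{-1/4})$ and $|\hat\xi|^2=O_p(n)$. The last numerator in \eqref{eq:anova} is at most $C\{|\hat\xi|^2+(\sum_i\hat\xi_i)^2\}$ in absolute value. Since $\|A_c\|\le p$, we obtain, uniformly in $c$,
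\[
\sqrt n(MST-MSE)=n^{-1/2}\hat\xi^TA_c\hat\xi+o_p(1),\qquad n^{-1/2}b^TA_cb=n^{-1}\vg^TA_c\vg+o_p(1).
\]
Also $E^*(S\eps)_i^4\le C/\ell^2$, so $n^{-1}\sum_i(\hat\xi_i-\eps_i)^4\pkonv0$. By the Cauchy--Schwarz inequality, replacing $\hat\xi$ by $\eps$ changes $\hat w(c)$ by $o_p(1)$, uniformly in $c$. Thus \eqref{eq:reduce} holds with
\[
\cR(c)=\frac{|\eps^TG_c\eps|}{\sqrt n}+\frac{2|b^TA_c(I-S)\eps|}{\sqrt n}+\Big|\frac2n\sum_{i,j}A_{c,ij}^2\eps_i^2\eps_j^2-w_0(c)\Big|,
\]
where $G_c=S^TA_cS-A_cS-S^TA_c$.

\emph{Moments of $\cR(c)$.} Condition on covariates in $\cE$. By Lemma \ref{lem:local}(a), the second and third terms have $L^q$ norms at most
\[
C(\sqrt q\,n^{-1/4}+qMn^{-3/4})\qquad\text{and}\qquad C(\sqrt{q/n}+qM^4/n).
\]
The matrix $G_c$ is symmetric, has bounded absolute row sums, and satisfies $\|G_c\|_F^2\le Cn/\ell$. Lemma \ref{lem:chaos}(b) gives
\[
n^{-1/2}\|\eps^TG_c\eps-E^*\eps^TG_c\eps\|^*_q\le C(\sqrt{q/\ell}+qM^2/\sqrt n).
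\]
All three bounds tend to zero. Finally, with $\Xi=\mathrm{diag}(E^*\eps_i^2)$, relation \eqref{eq:smoother} gives
\[
|E^*\eps^TG_c\eps|=\Big|\sum_{i,j}A_{c,ij}(S\Xi S^T-2S\Xi)_{ij}\Big|\le\frac{CN_c}\ell,
\]
where $N_c$ counts the pairs $i\sim_cj$ with $|X_i-X_j|\le C\lambda$. If $\ell/\sqrt n\to\infty$, use $N_c\le Cn$. Under the other alternative in (A2), condition on $Z_1,\ldots,Z_n$. The neighbor relation is then fixed, and the $X_i$ are independent with bounded densities. So $\|N_c\|_q\le C(\ell+q)$ by Lemma \ref{lem:local}(a). In both cases $\|N_c\|_q/(\ell\sqrt n)\to0$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. \emph{Ann. Statist.} 39, 2766--2794.
\item Bair, E., Hastie, T., Paul, D. and Tibshirani, R. (2006). Prediction by supervised principal components. \emph{J. Amer. Statist. Assoc.} 101, 119--137.
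\item Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90, 5--43.
\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.
\item Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33, 514--560.
\item Fan, Y. and Li, Q. (1996). Consistent model specification tests: omitted variables and semiparametric functional forms. \emph{Econometrica} 64, 865--890.
\item \emph{Gradient descent updates for a projection-based test of regression specification.} Preprint, arXiv:2612.40192.
\item Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. \emph{Math. Methods Statist.} 2.
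\item Lavergne, P., Maistre, S. and Patilea, V. (2015). A significance test for covariates in nonparametric regression. \emph{Electron. J. Stat.} 9, 643--678.
\item Lavergne, P. and Patilea, V. (2008). Breaking the curse of dimensionality in nonparametric testing. \emph{J. Econometrics} 143, 103--122.
\item Lavergne, P. and Vuong, Q. (2000). Nonparametric significance testing. \emph{Econometric Theory} 16, 576--601.
\item Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Ann. Statist.} 52; arXiv:2211.02039.
\item Patilea, V., S\'anchez-Sellero, C. and Saumard, M. (2012). Projection-based nonparametric goodness-of-fit testing with functional covariates. arXiv:1205.5578.
\item Tan, F., Tang, S. and Zhu, L. (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination. arXiv:2601.00541.
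\item Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \emph{Ann. Statist.} 46, 679--710.
\item Zambom, A. Z. and Akritas, M. G. (2012). Significance testing and group variable selection. arXiv:1205.6843. A later version appeared in \emph{J. Multivariate Anal.} 133 (2015), 51--60.
\item Zhu, X. and Zhu, L. (2015). Dimension reduction-based significance testing in nonparametric regression. arXiv:1510.03537.
\item Zrnic, T. and Jordan, M. I. (2023). Post-selection inference via algorithmic stability. \emph{Ann. Statist.} 51; arXiv:2011.09462.
\end{list}

\end{document}
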